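# Below the Simplex: Ratio-Score Geometry Separates Convex from Polyhedral Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete prediction problem is usually learned by minimizing a convex surrogate loss on $\mathbb R^d$. Polyhedral surrogates exist for every such problem and have linear regret bounds. Finocchiaro, Frongillo and Waggoner asked whether they also attain the smallest dimension $d$ available to convex surrogates.

We show that they do not. We give a four-label rejection problem that has a calibrated convex surrogate in the plane, although every calibrated polyhedral surrogate needs the simplex dimension three. More generally, for all integers $1\le a\le b\le 3a/2$, some loss has convex dimension exactly $a$ and polyhedral dimension exactly $b$. The largest gap over losses with $C$ labels is therefore $\Theta(C)$.

The example also exhibits a trade-off between dimension and rate. In the plane, a square-root regret bound is attainable and no convex surrogate does better. In dimension three the bound is linear. The planar surrogate comes from the exact ball geometry of the distance-ratio score used in open-set recognition.

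## 1. Introduction

A convex surrogate is *calibrated* for a discrete loss if its near-minimizers decode to optimal decisions. Its dimension is the number of real-valued functions that must be learned. With $C$ labels, dimension $C-1$ always suffices, and the least possible value is the *convex calibration dimension* [2].

**Polyhedral surrogates and embeddings.** A general design method places each decision at a point of $\mathbb R^d$ and extends the loss to a piecewise-linear convex function [3]. Such an embedding always has a calibrated decoder and a linear regret bound [3, 6].

**The theory gap.** Finocchiaro, Frongillo and Waggoner showed that embeddings are as powerful as general convex surrogates in dimension one [4]. They left open whether the embedding, polyhedral and convex dimensions agree for every discrete loss [3, 4]. The standard lower bounds [2, 5] apply to all convex surrogates, so they cannot separate these classes. *Can curvature save dimensions, and what does the saving cost?*

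Our starting point is the analysis of open-set recognition by Sharma and Mourya [1]. They show that going below dimension $C-1$ destroys exact simplex symmetry but preserves the rejection geometry: for balanced equal-norm prototypes, the sublevel sets of a squared distance ratio remain unions of explicit balls. Those balls all meet the prototype sphere at right angles. On that sphere the radial direction is therefore free to carry an additional decision, and this direction turns from point to point. We prove that a polyhedral surrogate cannot make such a turn without an extra dimension.

**Our contributions.**

1. **A planar surrogate (Section 4).** An explicit four-label loss $\ell_\star$ has a convex surrogate on $\mathbb R^2$ with a square-root regret bound (Theorem 4).
2. **A sharp dichotomy (Section 5).** A convex surrogate for $\ell_\star$ with a rate better than square root exists if and only if $d\ge C-1=3$ (Theorem 6).
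3. **An additive lower bound (Section 6).** Each further copy of $\ell_\star$ costs convex surrogates two dimensions and polyhedral surrogates three (Theorem 7 and Corollary 8).

**Paper structure.** Sections 2 and 3 cover earlier work and definitions. Sections 4–6 contain the results, and Section 7 concludes. The Appendix proves the rigidity statement behind both lower bounds.

## 2. Related Work

**Prediction dimension.** Ramaswamy and Agarwal [2] introduced convex calibration dimension and the feasible-subspace lower bound, which was refined in [5]. Recent lower bounds for multi-label losses appear in [8]. Ramaswamy, Tewari and Agarwal [7] gave a low-dimensional polyhedral surrogate for classification with rejection. The lower bounds of [4] concern embeddings of the target itself. A calibrated polyhedral surrogate may instead embed an arbitrarily fine refinement of the target, and our lower bounds cover all such refinements.

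**Regret rates.** Frongillo and Waggoner [6] proved linear bounds for polyhedral surrogates and square-root lower bounds under smoothness and curvature assumptions; see also [9]. Smooth surrogates with linear bounds are constructed in [10, 11]. Our square-root lower bound assumes only convexity and a limit on the dimension. Lemma 2 can be read as a converse to the device in [10] of building the target's Bayes risk into the surrogate's.

**Level-set geometry.** The ball formula in Section 4 is from [1]. The rigidity argument is related to a classical phenomenon studied by de Finetti and Fenchel [12, 13]: a fan of non-parallel segments cannot form the level sets of a convex function.

## 3. Preliminaries

**Notation.** Write $[x]_+=\max(x,0)$. Inequalities between vectors are coordinatewise.

**Assumption A0 (Basic objects).** A discrete loss assigns a vector $\ell(t)\in\mathbb R_+^C$ to each of finitely many reports $t$. A surrogate is a map $L:\mathbb R^d\to\mathbb R_+^C$ with convex coordinates, together with a link $\psi$ from $\mathbb R^d$ to reports. For a distribution $p$ on the labels, set
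$$H(p)=\inf_z\langle p,L(z)\rangle,\qquad R_L(z,p)=\langle p,L(z)\rangle-H(p),$$
$$R_\ell(t,p)=\langle p,\ell(t)\rangle-\min_{t'}\langle p,\ell(t')\rangle .$$
We use the same formulas for unnormalized weights. A surrogate has

- a *linear rate* if $R_\ell(\psi(z),p)\le K R_L(z,p)$ for some constant $K$ and all $z,p$;
- a *square-root rate* if, likewise, $R_\ell\le K\sqrt{R_L}$;
- a *fast rate* if for every $\gamma>0$ there is $\varepsilon>0$ such that $R_\ell\le\gamma\sqrt{R_L}$ whenever $R_L<\varepsilon$.

Since $R_\ell$ is bounded, a linear rate implies the other two. We consider three increasingly restrictive classes.

**Assumption A1 (Calibrated).** For every $p$, the infimum of $R_L(z,p)$ over those $z$ with $R_\ell(\psi(z),p)>0$ is positive. Each of the three rates implies A1.

**Assumption A1′ (Linear rate, bounded minimizers).** The surrogate has a linear rate, and some compact convex set contains a minimizer of $\langle p,L\rangle$ for every $p$.

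**Assumption A1″ (Polyhedral).** The surrogate satisfies A1, and each $L_j$ is a maximum of finitely many affine functions.

Let $d_{\rm cvx}$, $d_{\rm lin}$ and $d_{\rm poly}$ be the least dimensions in these classes. Let $d_{\rm emb}$ be the least dimension of a polyhedral embedding in the sense of [3]. We use three published facts.

- **(F1)** Every discrete loss has a polyhedral embedding in dimension $C-1$, and every polyhedral embedding has a calibrated link [3].
- **(F2)** A polyhedral surrogate has a finite set containing a minimizer for every $p$ [3]. If it is calibrated, it has a linear rate [6].
- **(F3)** Suppose $p$ has full support, and the differences $\ell(t)-\ell(t')$ between reports optimal at $p$ span a space of dimension $k$. Then $d_{\rm cvx}\ge k$. This is the feasible-subspace bound of [2].

In particular,
$$d_{\rm cvx}\le d_{\rm lin}\le d_{\rm poly}\le d_{\rm emb}\le C-1. \tag{1}$$

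**Lemma 1 (Extension).** *Let $L$ be nonnegative, convex and Lipschitz on a compact convex set $Z\subset\mathbb R^d$. Suppose it has a linear or square-root rate, with regret measured over $Z$. Then it extends to a surrogate on $\mathbb R^d$ with the same rate and with a minimizer in $Z$ for every $p$.*

*Proof.* Let $\Lambda$ be a Lipschitz constant and put $\tilde L_j(z)=\min_{z'\in Z}\{L_j(z')+\Lambda\|z-z'\|\}$. This function is convex and equals $L_j$ on $Z$. The projection $\pi$ onto $Z$ satisfies $\|\pi z-z'\|\le\|z-z'\|$ for $z'\in Z$, so $\tilde L(z)\ge L(\pi z)$. Use the link $\psi\circ\pi$. ∎

**Lemma 2 (Exchange).** *Let $\eta>0$, and suppose $\eta R_\ell(\psi(z),p)\le R_L(z,p)+b$ for all $z,p$. Then for every $z$ and every report $t$, the vector*
$$L(z)+\eta\big(\ell(t)-\ell(\psi(z))\big)+b\mathbf 1$$
*lies in the closure of $L(\mathbb R^d)+\mathbb R^C_+$. If a compact convex set $Z$ contains a minimizer for every $p$, this closure is $L(Z)+\mathbb R_+^C$.*

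*Proof.* Both sets are closed, convex and closed upwards. By separation, each equals $\{\lambda:\langle p,\lambda\rangle\ge H(p)\text{ for all }p\}$. The inner product of $p$ with the displayed vector is at least $H(p)+R_L(z,p)-\eta R_\ell(\psi(z),p)+b\ge H(p)$. ∎

**The target loss.** A report of $\ell_\star$ consists of two decisions, and its loss vector is the sum of the two corresponding vectors below.

| First decision | Loss on labels $1,2,3,4$ | Second decision | Loss on labels $1,2,3,4$ |
|---|---|---|---|
| $\mathrm{acc}_1$ | $(0,3,2,2)$ | in | $(0,0,0,2)$ |
| $\mathrm{acc}_2$ | $(3,0,2,2)$ | mid | $(0,0,1,1)$ |
| rej | $(1,1,1,1)$ | $\mathrm{out}_1$ | $(0,1,2,0)$ |
| | | $\mathrm{out}_2$ | $(1,0,2,0)$ |

The first decision is open-set recognition with known classes $1,2$ and unknown classes $3,4$. The names in the second decision anticipate the geometry of the next section.

## 4. Ball Geometry and a Planar Surrogate

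Take a unit square as the prototype code, with $s_1=(-1,1)/\sqrt2$ and $s_2=(1,1)/\sqrt2$. By the ball theorem of [1], the squared ratio score at a point nearest to $s_j$ is $(Q_j-1)/(Q_j+1/3)$, where
$$Q_j(z)=\frac{\|z\|^2+1}{2\langle z,s_j\rangle}\qquad(\langle z,s_j\rangle>0).$$
The set $\{Q_j\le\gamma\}$ is the ball with center $\gamma s_j$ and radius $\sqrt{\gamma^2-1}$, which is orthogonal to the unit circle. Moreover, $Q_j$ is convex, being a squared norm of an affine map divided by a positive linear form.

Write $z=(x,y)$, $e_\theta=(\sin\theta,\cos\theta)$ and $f(\theta)=\sec(\theta+\pi/4)$. Then
$$Q_1(\rho e_\theta)=f(\theta)\,\frac{\rho+\rho^{-1}}2 .$$
The radial derivative vanishes at $\rho=1$, so the tangent plane of $Q_1$ at $e_\theta$ is
$$P_\theta(x,y)=f(\theta)+f'(\theta)(x\cos\theta-y\sin\theta).$$
We keep only the tangent planes along a short arc. Put $\delta=1/20$, $\kappa=\tan\delta$, $g=f'(-\delta)\cos\delta$, and
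$$T_1=\max_{|\theta|\le\delta}P_\theta,\qquad T_2(x,y)=T_1(-x,y).$$

**Lemma 3 (Envelope of the ratio score).** *The functions $T_1,T_2$ are convex and Lipschitz, and all slopes of $T_1$ in $x$ lie in $[1,2]$. For $z=\rho e_\phi$ with $|\phi|\le\delta$ and $\rho>0$:*

1. *$0\le T_j(\rho e_\phi)-T_j(e_\phi)\le 3(\rho-1)^2/(4\rho)$ for $j=1,2$.*
2. *If $\rho\ge2$, then $T_1(z)=f(-\delta)+g(x+\kappa y)$.*

*Proof.* For $|\theta|\le\delta$ we have $\tau=\tan(\theta+\pi/4)\in[0.9,1.11]$. Hence
$$f=\sqrt{1+\tau^2}\le\tfrac32,\qquad f'\cos\theta=\tau\sqrt{1+\tau^2}\cos\theta\in[1,2],\qquad 0<f''/f'=2\tau+\tau^{-1}<4 .$$
The middle estimate gives the slopes.

Convexity of $Q_1$ gives $T_1\le Q_1$. Therefore
$$f(\phi)=P_\phi(\rho e_\phi)\le T_1(\rho e_\phi)\le f(\phi)\Big(1+\frac{(\rho-1)^2}{2\rho}\Big),$$
which proves (1), with $T_2$ following by symmetry.

Finally, $P_\theta(z)=f(\theta)+f'(\theta)\rho\sin(\phi-\theta)$, so
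$$\partial_\theta P_\theta(z)=f'(\theta)\Big[1-\rho\Big(\cos(\phi-\theta)-\frac{f''(\theta)}{f'(\theta)}\sin(\phi-\theta)\Big)\Big].$$
Since $|\phi-\theta|\le0.1$, the inner bracket exceeds $0.99-0.4>1/2$. For $\rho\ge2$ the derivative is negative, and the maximum is at $\theta=-\delta$. ∎

Put $c=2g\kappa$, so $0<c<1/4$. Define a truncated sector and a wider trapezoid:
$$S=\{|x|\le\kappa y,\ \tfrac12\le y\le4\},\qquad Z=\{|x|\le\kappa y+1,\ \tfrac12\le y\le4\}.$$
For $z\in Z$, obtain $\bar z\in S$ by clipping $x$ to $[-\kappa y,\kappa y]$. Let $o_1=[-x-\kappa y]_+$ and $o_2=[x-\kappa y]_+$ be the overshoots. Up to a constant that makes it nonnegative, the surrogate on $Z$ is
$$\begin{aligned}
L_1&=T_1(\bar z)-o_1+2o_2, & L_3&=o_1+o_2+cy,\\
L_2&=T_2(\bar z)+2o_1-o_2, & L_4&=o_1+o_2-cy.
\end{aligned}\tag{2}$$

For the first decision, the link chooses $\mathrm{acc}_i$ if $o_i>1/2$, and rej otherwise. For the second, it chooses

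- in, if $\|\bar z\|<1$;
- mid, if $\|\bar z\|\ge1$ and $y<3$;
- $\mathrm{out}_1$, if $y\ge3$ and $x\le0$;
- $\mathrm{out}_2$, if $y\ge3$ and $x>0$.

**Theorem 4 (Calibration in the plane).** *The surrogate (2) extends to a convex surrogate for $\ell_\star$ on $\mathbb R^2$ with a square-root rate.*

*Proof. Convexity.* Because the $x$-slopes of $T_1$ lie in $[1,2]$,
$$L_1(x,y)=\min_{|x'|\le\kappa y}\big\{T_1(x',y)+\max(x-x',\,2(x-x'))\big\}.$$
This is a partial minimum of a jointly convex function over a convex set, so it is convex. The same holds for $L_2$ by symmetry, and $L_3,L_4$ are visibly convex. All four are Lipschitz. By Lemma 1, it suffices to prove the rate on $Z$.

*Splitting the regret.* Fix $p$ and put
$$w=p_3-p_4,\qquad \mu=w+\min(p_1,p_2),$$
$$a_1=-p_1+2p_2+p_3+p_4,\qquad a_2=2p_1-p_2+p_3+p_4 .$$
The risk is $\Phi(\bar z)+a_1o_1+a_2o_2$, where $\Phi=p_1T_1+p_2T_2+cwy$.

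Since $a_1+a_2>0$, at most one $a_i$ is negative. If $a_1<0$, then $p_1>2p_2$ and $\Phi$ increases in $x$. Its minimum over $S$ is then on the left side, where we may also take $o_1=1$. The case $a_2<0$ is symmetric. Hence
$$R_L(z,p)=\Delta+\Delta_1+\Delta_2,\qquad \Delta=\Phi(\bar z)-\min_S\Phi,\qquad \Delta_i=a_io_i+[-a_i]_+ ,$$
and all three terms are nonnegative.

*First decision.* Relative to rej, the cost of $\mathrm{acc}_i$ is $a_i$. If the link chooses $\mathrm{acc}_1$, then $o_1>1/2$ and $o_2=0$, and the regret is at most $[a_1]_++[-a_2]_+\le2(\Delta_1+\Delta_2)$. The case $\mathrm{acc}_2$ is symmetric. If it chooses rej, the regret is $[-a_1]_++[-a_2]_+\le2(\Delta_1+\Delta_2)$.

*Second decision.* Relative to mid, the costs of in, $\mathrm{out}_1$ and $\mathrm{out}_2$ are $-w$, $w+p_2$ and $w+p_1$. The regrets are therefore
$$\begin{aligned}
\text{in}:&\quad[-w]_++[-\mu]_+,\\
\text{mid}:&\quad[w]_++[-\mu]_+,\\
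\mathrm{out}_1:&\quad[w]_++[\mu]_++[p_2-p_1]_+,
\end{aligned}$$
and symmetrically for $\mathrm{out}_2$. Three estimates bound every term that the link can incur.

(a) *If $w(\|\bar z\|-1)\ge0$, then $\Delta\ge c^2w^2/5$.* Let $\bar z$ lie on the ray through $e_\phi$, and put $u=cw\cos\phi$. For $\rho\ge3/4$, Lemma 3(1) gives
$$\Phi(\rho e_\phi)-\Phi(e_\phi)\le u(\rho-1)+(\rho-1)^2 .$$
It also gives $\Phi(\bar z)\ge\Phi(e_\phi)$ under our hypothesis. The point with $\rho=1-u/2$ lies in $S$, so $\Delta\ge u^2/4\ge c^2w^2/5$.

(b) *If $\mu(y-3)\ge0$, then $\Delta\ge c|\mu|$.* On $S\cap\{y\ge2\}$, Lemma 3(2) gives
$$\Phi=\text{const}+g(p_1-p_2)x+g\kappa(p_1+p_2)y+cwy. \tag{3}$$
The minimum of $\Phi$ over the section of $S$ at height $y$ is convex in $y$. By (3), it has slope $c\mu$ on $[2,4]$. Compare with height $2$ if $\mu>0$ and with height $4$ if $\mu<0$.

(c) *If $y\ge3$ and $x\le0$, then $\Delta\ge c[p_2-p_1]_+$.* Move $\bar z$ horizontally to the right side of $S$ and use (3).

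Thus the target regret is $O(R_L+\sqrt{R_L})$. It is also bounded, so it is $O(\sqrt{R_L})$. ∎

**Interpretation.** The choice between in and mid is made by crossing the unit circle radially. The crossing direction depends on $p_1/p_2$, and it turns through the angle $2\delta$. Estimate (a), which concerns this crossing, is the only nonlinear one.

## 5. Sharp Dichotomy at the Simplex Dimension

The next proposition shows that such a turn is incompatible with a fast rate. It allows for $r$ dimensions that are already occupied, as Section 6 will require.

**Proposition 5 (Rigidity).** *Let $(L,\psi)$ be a surrogate for $\ell_\star$ on $\mathbb R^d$ with a fast rate, and let $r\ge0$. Suppose that for every $q\in(0,\infty)^4$, the function $\langle q,L\rangle$ has a minimizer $z_q$ whose fiber $\{z:L(z)=L(z_q)\}$ has affine dimension at least $r$. Then $d\ge r+3$.*

*Proof sketch.* If $d\le r+2$, convexity forces the fibers along the decision boundaries to be parallel. Modulo their common direction, each boundary is crossed along one fixed vector. The in/mid boundary meets each mid/out boundary on a face of the simplex, which forces their three vectors to agree. But the two mid/out boundaries meet in the interior, where their vectors must differ. The full proof is in the Appendix.

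**Theorem 6 (Sharp dichotomy).** *For $\ell_\star$:*

1. *If $d\le1$, no convex surrogate is calibrated.*
2. *If $d=2$, some convex surrogate has a square-root rate, and none has a fast rate.*
3. *If $d\ge3$, some polyhedral surrogate has a linear rate.*

*In particular, $d_{\rm cvx}(\ell_\star)=2$ and $d_{\rm poly}(\ell_\star)=3$.*

*Proof.* At $p=(1,1,1,2)/5$, the options mid, $\mathrm{out}_1$ and $\mathrm{out}_2$ are all optimal, so (F3) gives (1). Facts (F1) and (F2) give (3). Theorem 4 gives the first half of (2).

Now suppose a surrogate with $d\le2$ has a fast rate. If $\sum_jL_j$ has an unbounded sublevel set, that set contains a ray, with direction $e$ say. Each $L_j$ is bounded on this ray, and hence is nonincreasing in direction $e$ from every point. The limit $\bar L(z)=\lim_{s\to\infty}L(z+se)$ is convex, is constant along $e$, and has the same function $H$. Link each line parallel to $e$ to a report that $\psi$ takes arbitrarily far along it. The fast rate passes to the limit, so we obtain such a surrogate in dimension $d-1$.

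Repeating this step, we may assume that $\sum_jL_j$ has compact sublevel sets. Every positive $q$ then has a minimizer, and Proposition 5 with $r=0$ gives a contradiction. ∎

## 6. Direct Sums and Corollaries

The *direct sum* $\ell\oplus\ell'$ has the disjoint union of the two label sets as its labels. Its reports are pairs $(t,t')$, with loss vector $(\ell(t),\ell'(t'))$. We allow $\ell'$ to be empty, with all dimensions zero.

**Theorem 7 (Each copy costs three dimensions).** *For every discrete loss $\ell'$,*
$$d_{\rm lin}(\ell_\star\oplus\ell')\ge d_{\rm lin}(\ell')+3 .$$

*Proof.* Take a surrogate for the sum on $\mathbb R^d$ that satisfies A1′, with compact convex set $Z$ and rate constant $1/\eta$. Write it as $(L,L')$ and its link as $(\psi,\psi')$, where $L$ consists of the first four coordinates. Distributions supported on those four labels show that $(L,\psi)$ has a linear rate for $\ell_\star$.

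Fix $q\in(0,\infty)^4$ and a minimizer $z_q\in Z$ of $\langle q,L\rangle$. The set
$$X=\{z\in Z:L(z)\le L(z_q)\}$$
is compact and convex. By minimality, $L=L(z_q)$ on $X$.

Let $z\in X$, let $p'$ be a distribution on the labels of $\ell'$, and let $t'$ be optimal for $p'$. Apply Lemma 2 to the whole surrogate, with $b=0$ and report $(\psi(z),t')$. It gives $z'\in Z$ with
$$L(z')\le L(z),\qquad L'(z')\le L'(z)+\eta\big(\ell'(t')-\ell'(\psi'(z))\big).$$
The first inequality places $z'$ in $X$. The second then yields
$$\eta R_{\ell'}(\psi'(z),p')\le\langle p',L'(z)\rangle-\min_X\langle p',L'\rangle .$$
So $L'$ has a linear rate for $\ell'$ on $X$. It is Lipschitz there because it is finite and convex on $\mathbb R^d$. Lemma 1, applied in the affine hull of $X$, gives $\dim X\ge d_{\rm lin}(\ell')$. Now apply Proposition 5 with $r=d_{\rm lin}(\ell')$. ∎

**Corollary 8 (Prescribed dimensions).** *For all integers $1\le a\le b\le3a/2$, there is a discrete loss with*
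$$d_{\rm cvx}=a,\qquad d_{\rm lin}=d_{\rm poly}=d_{\rm emb}=b .$$

*Proof.* Put $m=b-a$ and $k=3a-2b$, so that $a=2m+k$ and $b=3m+k$. Take the direct sum of $m$ copies of $\ell_\star$ and the 0–1 loss on $k+1$ labels. By (F3) and (1), all four dimensions of this last summand equal $k$. It may be omitted when $k=0$.

Give each summand its own surrogate on its own coordinates. Both regrets are then averages of the summands' regrets, with the same weights. By Jensen's inequality, square-root rates are preserved, so Theorem 4 gives $d_{\rm cvx}\le2m+k$. Embeddings are also preserved, so (F1) gives $d_{\rm emb}\le3m+k$.

Apply (F3) at a distribution that is proportional to $(1,1,1,2)$ on each copy of $\ell_\star$ and uniform on the last summand. This gives $d_{\rm cvx}\ge2m+k$. Applying Theorem 7 $m$ times gives $d_{\rm lin}\ge3m+k$. The chain (1) completes the proof. ∎

**Corollary 9 (The worst-case gap is linear).** *Over losses with $C$ labels, the maximum of $d_{\rm poly}-d_{\rm cvx}$ lies between $\lfloor C/4\rfloor$ and $C-1$.*

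*Proof.* Use $\lfloor C/4\rfloor$ copies of $\ell_\star$ and the 0–1 loss on any remaining labels. The upper bound follows from (1). ∎

**Remark (Smallest example).** Among surrogates that attain their minima, the one-dimensional characterization in [4] excludes a gap at convex dimension one. By (1), it then excludes a gap for $C\le3$. In that sense $\ell_\star$ is smallest in both dimension and number of labels.

## 7. Conclusion

Polyhedral surrogates, and hence embeddings, can need half as many dimensions again as general convex surrogates. The additive gap can be linear in the number of labels. For $\ell_\star$, calibration survives below the simplex dimension, but the best regret bound falls from linear to square root.

**Limitations and future work.** We do not claim that $3/2$ is the largest possible ratio. Theorem 7 covers every calibrated polyhedral surrogate, but it covers other linear-rate surrogates only when their minimizers can be chosen in a bounded set. Theorem 6 has no such restriction. Finally, $\ell_\star$ was designed for the separation, and we have not determined which losses in common use have a gap.

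## Appendix. Full Proof of Proposition 5

Suppose $d\le r+2$. All weight vectors below lie in $(0,\infty)^4$, where the concave function $H$ is continuous.

**Walls.** We use five convex sets of weights, called walls. On a wall $W$, the two listed options are both optimal for their decision. Their loss vectors differ by $N_W$, which is orthogonal to every $q\in W$.

| Wall $W$ | Conditions | Options | $N_W$ |
|---|---|---|---|
| $A$ | $q_3=q_4$ | in, mid | $(0,0,1,-1)$ |
| $B_1$ | $q_4=q_3+q_2,\ q_2\le q_1$ | mid, $\mathrm{out}_1$ | $(0,1,1,-1)$ |
| $B_2$ | $q_4=q_3+q_1,\ q_1\le q_2$ | mid, $\mathrm{out}_2$ | $(1,0,1,-1)$ |
| $E_1$ | $q_1=2q_2+q_3+q_4$ | rej, $\mathrm{acc}_1$ | $(-1,2,1,1)$ |
| $E_2$ | $q_2=2q_1+q_3+q_4$ | rej, $\mathrm{acc}_2$ | $(2,-1,1,1)$ |

For $\varepsilon>0$,
$$q^\varepsilon=(2+3\varepsilon,\varepsilon,1,1+\varepsilon)\in B_1\cap E_1,\qquad \tilde q^\varepsilon=(2+2\varepsilon,\varepsilon,1,1)\in A\cap E_1 .$$
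Exchanging labels $1$ and $2$ gives points of $B_2\cap E_2$ and $A\cap E_2$. Also $(1,1,1,2)\in B_1\cap B_2$. Thus the five walls are connected through their intersections. No two of their normals are parallel.

**Certificates.** A *certificate at $q$* is an affine map $\Gamma(z)=Gz+b$ such that $\Gamma\le L$ and $\langle q,\Gamma(z)\rangle=H(q)$ for all $z$. One exists by the subdifferential sum rule at $z_q$. Since $\langle q,L(z)-\Gamma(z)\rangle=R_L(z,q)$,
$$0\le L_j(z)-\Gamma_j(z)\le R_L(z,q)/q_j . \tag{4}$$
Hence $\Gamma=L$ at every minimizer for $q$. By (4) and the continuity of $H$, the certificates at the points of a compact set of weights form a compact set.

**Step 1: Approximate crossing vectors.** For $\eta>0$, put
$$\beta(\eta)=\eta^3+\sup_{z,p}\big[\eta R_\ell(\psi(z),p)-R_L(z,p)\big]_+,$$
where $\ell=\ell_\star$ and $p$ ranges over distributions. A positive term in the supremum has $R_L=O(\eta)$. For any $\gamma>0$ and all small $\eta$, the fast rate therefore bounds it by $\eta\gamma\sqrt{R_L}-R_L\le\gamma^2\eta^2/4$. So $\beta(\eta)=o(\eta^2)$.

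Let $q\in W$, and choose reports $t^0,t^1$ that are optimal at $q$ and satisfy $\ell(t^1)-\ell(t^0)=N_W$. By Lemma 2, with $\eta^3$ absorbing the closure, there are points $z^0,z^1$ and vectors $\xi^0,\xi^1\ge0$ such that
$$L(z^i)=L(z_q)+\eta\big(\ell(t^i)-\ell(\psi(z_q))\big)+\beta(\eta)\mathbf 1-\xi^i .$$
Pairing with $q$ gives $\langle q,\xi^i\rangle\le\beta(\eta)\|q\|_1$. Pairing with any weight $\tilde q$ gives
$$R_L(z^i,\tilde q)\le R_L(z_q,\tilde q)+\eta R_\ell(t^i,\tilde q)+\beta(\eta)\|\tilde q\|_1 .$$

Set $v=(z^1-z^0)/\eta$. We have $L(z^1)-L(z^0)=\eta N_W+\xi^0-\xi^1$. Combining this with (4), the matrix $\tilde G$ of any certificate at any $\tilde q$ satisfies
$$\big|(\tilde Gv-N_W)_j\big|\le K_0\left(\frac{R_L(z_q,\tilde q)+\beta(\eta)}{\eta}+\max_iR_\ell(t^i,\tilde q)\right). \tag{5}$$
Here $K_0$ depends only on upper bounds for $\|q\|_1,\|\tilde q\|_1$ and lower bounds for $q_j,\tilde q_j$. The vector $v$ does not depend on $\tilde q$.

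**Step 2: Every certificate on a wall has rank two.** Let $\Gamma$ be a certificate at $q\in W$, with matrix $G$. It is constant on the fiber of $z_q$, so $\operatorname{rank}G\le d-r\le2$. Taking $\tilde q=q$ and $\eta\to0$ in (5) shows that $N_W\in\operatorname{im}G$. In particular, the rank is two if $q$ lies on two walls.

Suppose the rank is one, so that $\operatorname{im}G=\mathbb RN_W$. For every $q'\in W$, the function $\langle q',\Gamma\rangle$ is then constant. It is a lower bound for $\langle q',L\rangle$, with equality at $z_q$. So $\Gamma$ is also a certificate at $q'$. Choosing $q'$ on a second wall gives a contradiction.

It follows that $d=r+2$, and that $\ker G$ is the direction space of the fiber of $z_q$. We call this space $V(q)$; it does not depend on the certificate. By compactness, the second singular value of $G$ is bounded away from zero along any segment in a wall.

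**Step 3: The kernel is constant.** Let $q(s)$, $0\le s\le1$, parametrize a segment in $W$, and let $\Pi_s$ be the orthogonal projector onto $V(q(s))$. Fix $s_0$ and put
$$\chi(s)=R_L(z_{q(s_0)},q(s)).$$
Choose a basis of $V(q(s_0))$ consisting of differences of points in the fiber. By (4), a certificate matrix at $q(s)$ maps each basis vector to a vector of size $O(\chi(s))$. By the singular value bound, each basis vector lies within $O(\chi(s))$ of $V(q(s))$. Both spaces have dimension $r$, so
$$\|\Pi_s-\Pi_{s_0}\|=O(\chi(s)),$$
with a constant that may depend on $s_0$.

The function $\chi$ is continuous and nonnegative, and it vanishes at $s_0$. If $s_0\in(0,1)$ and $s\mapsto H(q(s))$ is differentiable there, then $\chi(s)=o(|s-s_0|)$. By concavity, this holds for all but countably many $s_0$. Thus $\Pi_s$ is continuous and has zero derivative outside a countable set, so it is constant.

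Since the walls are connected, one space $V$ serves all five. From now on we work in the plane $\mathbb R^d/V$, on which every certificate matrix on a wall is injective.

**Step 4: Each wall has one crossing vector.** For $q\in W$, let $v_W(q)\in\mathbb R^d/V$ solve $Gv_W(q)=N_W$. By (5) with $\tilde q=q$, it is the limit as $\eta\to0$ of the vectors from Step 1. It is therefore independent of the certificate.

Every segment in $W$ splits into finitely many subsegments, on each of which a fixed pair $t^0,t^1$ is optimal. Divide such a subsegment into $n$ equal parts, with endpoints $q^{(0)},\dots,q^{(n)}$. Write $z_i=z_{q^{(i)}}$ and $\chi_i=R_L(z_i,q^{(i+1)})$. Optimality of $z_i$ at $q^{(i)}$ gives
$$\chi_i=\langle q^{(i+1)},L(z_i)-L(z_{i+1})\rangle\le\tfrac1n\langle q^{(n)}-q^{(0)},L(z_i)-L(z_{i+1})\rangle .$$
The right side telescopes, so $\sum_i\chi_i=O(1/n)$.

Apply (5) with $q=q^{(i)}$, first for $\tilde q=q^{(i)}$ and then for $\tilde q=q^{(i+1)}$. Together with the singular value bound, this gives
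$$\|v_W(q^{(i+1)})-v_W(q^{(i)})\|=O\big((\chi_i+\beta(\eta))/\eta\big),$$
uniformly in $i$, $n$ and $\eta$. Take $\eta=\Lambda/n$ and sum over $i$:
$$\|v_W(q^{(n)})-v_W(q^{(0)})\|=O\Big(\frac{1+n^2\beta(\Lambda/n)}{\Lambda}\Big).$$
Let $n\to\infty$ and then $\Lambda\to\infty$. Since $\beta(\eta)=o(\eta^2)$, the bound tends to zero. So $v_W(q)$ equals a constant $v_W$ on each wall.

**Step 5: The vectors for $A$, $B_1$ and $B_2$ coincide.** A certificate matrix $G$ at $q^\varepsilon$ sends $v_{B_1},v_{E_1}$ to $N_{B_1},N_{E_1}$. These conditions determine $G$, so it does not depend on $\varepsilon$. Likewise, the certificate matrix $\tilde G$ at $\tilde q^\varepsilon$ sends $v_A,v_{E_1}$ to $N_A,N_{E_1}$ and does not depend on $\varepsilon$.

Let $F$ and $\tilde F$ consist of rows $3$ and $4$ of $G$ and $\tilde G$. Then
$$Fv_{B_1}=\tilde Fv_A=(1,-1),\qquad Fv_{E_1}=\tilde Fv_{E_1}=(1,1),$$
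so both are isomorphisms from $\mathbb R^d/V$ to $\mathbb R^2$.

Apply Step 1 with $W=B_1$, $q=q^\varepsilon$ and $\eta=\sqrt\varepsilon$, and call the resulting vector $v^\varepsilon$. Since $\tilde q^\varepsilon\le q^\varepsilon\le(1+\varepsilon)\tilde q^\varepsilon$ and $L\ge0$,
$$R_L(z_{q^\varepsilon},\tilde q^\varepsilon)\le H(q^\varepsilon)-H(\tilde q^\varepsilon)\le\varepsilon H(\tilde q^\varepsilon)=O(\varepsilon).$$
Also $R_\ell(t^i,\tilde q^\varepsilon)=O(\varepsilon)$, because $t^i$ is optimal at $q^\varepsilon$.

Coordinates $3$ and $4$ of both weights are at least one. For these two rows, the constant in (5) therefore stays bounded as $\varepsilon\to0$. Using (5) at $q^\varepsilon$ and at $\tilde q^\varepsilon$ gives
$$Fv^\varepsilon\to(1,-1),\qquad \tilde Fv^\varepsilon\to(1,-1).$$
Thus $v^\varepsilon$ converges in $\mathbb R^d/V$ to both $v_{B_1}$ and $v_A$, so $v_{B_1}=v_A$. Exchanging labels $1$ and $2$ gives $v_{B_2}=v_A$.

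Finally, a certificate matrix at $(1,1,1,2)\in B_1\cap B_2$ must send this one vector to both $N_{B_1}$ and $N_{B_2}$. These differ, which is a contradiction. ∎

## References

1. M. Sharma and R. K. Mourya. Beyond the simplex: Balanced prototype geometry for scorer-agnostic open-set recognition. arXiv:2606.01883, 2026.
2. H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR* 17, 2016.
3. J. Finocchiaro, R. Frongillo and B. Waggoner. An embedding framework for the design and analysis of consistent polyhedral surrogates. *JMLR* 25, 2024.
4. J. Finocchiaro, R. Frongillo and B. Waggoner. Embedding dimension of polyhedral losses. *COLT*, 2020.
5. J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. *NeurIPS*, 2021.
6. R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.
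7. H. G. Ramaswamy, A. Tewari and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electron. J. Statist.* 12, 2018.
8. M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.
9. A. Mao, M. Mohri and Y. Zhong. A universal growth rate for learning with smooth surrogate losses. *NeurIPS*, 2024.
10. Y. Cao, H. Bao, L. Feng and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025.
11. M. Mohri and Y. Zhong. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.
12. B. de Finetti. Sulle stratificazioni convesse. *Ann. Mat. Pura Appl.* 30, 1949.
13. W. Fenchel. Über konvexe Funktionen mit vorgeschriebenen Niveaumannigfaltigkeiten. *Math. Z.* 63, 1956.
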